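\documentclass[10pt,leqno,a4paper]{article}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[margin=25mm]{geometry}
\newcommand{\T}{\mathbf T}
\newcommand{\RR}{\mathbb R}
\newcommand{\Sp}{\mathcal S}
\newcommand{\x}{\mathbf x}
\newcommand{\y}{\mathbf y}
\newcommand{\z}{\mathbf z}
\newcommand{\uu}{\mathbf u}
\newcommand{\vv}{\mathbf v}
\newcommand{\one}{\mathbf 1}
\newcommand{\av}[1]{\langle #1\rangle}
\DeclareMathOperator{\sign}{sign}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{corollary}{Corollary}
\newtheorem{proposition}{Proposition}
\theoremstyle{remark}
\newtheorem{remark}{Remark}

\title{Sufficiently shifted power methods for $\ell^p$-eigenpairs of\\
symmetric nonnegative tensors converge for every $p>1$}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
The two shifted power methods of Cipolla, Redivo-Zaglia and Tudisco are known to converge for nonnegative tensors with $d$ modes when $p>d$. In the first part of this paper we prove that, for symmetric nonnegative tensors, both methods converge for every $p>1$ and from every positive starting vector, provided the shift exceeds an explicit threshold. The threshold depends only on $p$ and on the $\ell^p$-spectral radius, and not on the dimension or on $d$. The limit is a nonnegative $\ell^p$-eigenvector with a positive eigenvalue, which need not be the largest one if $p<d$. For $p=2$ a shift of twice the spectral radius suffices, while the bound of Kolda and Mayo is at least $d-1$ times the spectral radius. In the second part we show that both hypotheses are needed whenever $1<p<d$: without symmetry there may be no shift that works, and with symmetry the threshold is optimal up to a factor depending only on $p$.

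\medskip
\noindent{\bf AMS} 15A69, 15A18, 15B48, 65F15
\end{abstract}

\section{Introduction}
A square tensor with $d$ modes gives rise to one eigenvalue problem for each exponent $p>1$. These $\ell^p$-eigenvalue problems \cite{Lim} include the $Z$-eigenvalue problem ($p=2$) and the $H$-eigenvalue problem ($p=d$). The simplest way to solve them numerically is the power method, usually combined with a shift.

For nonnegative tensors the theory depends on how $p$ compares with $d$. Cipolla, Redivo-Zaglia and Tudisco \cite{CRT} introduced two shifted power methods and proved that both converge, with any nonnegative shift, when $p>d$. For $p=d$, convergence of shifted iterations was proved for irreducible tensors in \cite{LZI} and for tensors with a positive eigenvector in \cite{Lins}. In this range the iteration does not expand Hilbert's projective metric; see also \cite{GTH}. For $p<d$ that property is lost, and metric arguments need quantitative assumptions on the entries \cite{GT}.

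A second line of work concerns symmetric tensors and $p=2$. Following Kofidis and Regalia \cite{KR}, Kolda and Mayo \cite{KM} choose the shift so as to make the objective convex. Their bound on the shift is at least $d-1$ times the spectral radius. They obtain convergence of the vectors when there are finitely many eigenvectors, a restriction that was later removed by means of the {\L}ojasiewicz inequality \cite{KP,WPKS}. For $p>2$, however, there are nonnegative tensors for which no shift produces convexity (Remark \ref{rem:convex}). For hypergraph tensors and general $p$, a different method, based on a line search, is analyzed in \cite{CDQY}.

In this work we extend the convergence theorem of \cite{CRT} to all $p>1$ for symmetric nonnegative tensors and sufficiently large shifts, and we show that neither restriction can be avoided when $p<d$. Section \ref{sec:eig} collects the facts on $\ell^p$-eigenpairs that we need. Section \ref{sec:PM} contains the main result, Theorem \ref{thm:main}. It gives convergence of the whole sequence of iterates, for both methods, with a shift that does not grow with $d$ or with the dimension. For the second method it also gives a dimension-free bound on the residual. For $p=2$ it replaces the factor $d-1$ of \cite{KM} by $2$, for nonnegative tensors and positive starting vectors. Section \ref{sec:sharp} gives the counterexamples, which show in particular that our shift has the right order of magnitude for every $d>p$.

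\section{Eigenpairs of symmetric nonnegative tensors}\label{sec:eig}
Let $\T=(t_{i_1,\dots,i_d})$ be a real tensor with $d\ge2$ modes, each of dimension $n$, and set
\[
T(\x)_i=\sum_{i_2,\dots,i_d}t_{i,i_2,\dots,i_d}\,x_{i_2}\cdots x_{i_d},\qquad f(\x)=\x^TT(\x).
\]
Throughout, $1<p<\infty$, $q=p/(p-1)$ and $\Phi_p(\x)_i=\sign(x_i)|x_i|^{p-1}$. Inequalities, powers and exponentials of vectors are entrywise, $\circ$ is the entrywise product and $\one$ is the vector of all ones. The pair $(\lambda,\x)$ is an \emph{$\ell^p$-eigenpair} if
\[
T(\x)=\lambda\Phi_p(\x),\qquad \|\x\|_p=1,
\]
and the spectral radius $r_p(\T)$ is the supremum of $|\lambda|$ over all such pairs.

If $\T$ is symmetric, then $\nabla f=d\,T$ and $r_p(\T)=\max_{\|\x\|_p=1}|f(\x)|$; see \cite{Lim,CRT}. Every form of degree $d$ with nonnegative coefficients is the form $f$ of exactly one symmetric tensor $\T\ge0$. For such a tensor we write $r=r_p(\T)$, and we have
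\begin{equation}\label{eq:norm}
|f(\z)|\le f(|\z|)\le r\|\z\|_p^d\qquad\text{for all }\z\in\mathbb C^n .
\end{equation}

\begin{lemma}\label{lem:basic}
Let $\T\ge0$ be symmetric, let $\x,\vv\ge0$ and let $\z\in\RR^n$. Then
\begin{align}
f(\x+\vv)&\ge f(\x)+d\,\vv^TT(\x),\label{eq:add}\\
f(\x\circ e^{\z})&\ge f(\x)+d\sum_i x_iT(\x)_i\,z_i.\label{eq:mult}
\end{align}
Moreover, $\|T(\x)\|_q\le e\,r$ if $\|\x\|_p=1$.
\end{lemma}
\begin{proof}
For \eqref{eq:add}, expand and drop the terms of degree at least two in $\vv$. For \eqref{eq:mult}, apply $e^t\ge1+t$ to each monomial. If $\|\x\|_p=\|\vv\|_p=1$ and $t>0$, then \eqref{eq:norm} and \eqref{eq:add} give $dt\,\vv^TT(\x)\le r(1+t)^d$. With $t=1/(d-1)$ we get $\vv^TT(\x)\le r(1+t)^{d-1}\le er$. Now maximize over $\vv$.
\end{proof}

Inequality \eqref{eq:mult} is the convexity in logarithmic variables that underlies the Baum--Eagon inequality \cite{BE} and the method of \cite{BLWX} for $p=d$.

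\section{Shifted power methods for arbitrary $p>1$}\label{sec:PM}
Given $\x_0>0$ and a shift $\sigma\ge0$, the methods of \cite{CRT} compute $\z=T(\x_k)$, then
\[
\begin{array}{ll}
\textbf{Algorithm 1:}&\y=\Phi_q(\z)+\sigma\,\sign(\z)\circ\x_k,\\[2pt]
\textbf{Algorithm 2:}&\y=\Phi_q\big(\z+\sigma\,\sign(\z)\circ\Phi_p(\x_k)\big),
\end{array}
\]
and set $\x_{k+1}=\y/\|\y\|_p$ and $\lambda_{k+1}=f(\x_{k+1})$. Let $C_+(\T)$ be the cone of nonnegative vectors that have the zero pattern of $T^k(\one)$ for all large $k$. The result to be extended is the following.

\begin{theorem}[\cite{CRT}]\label{thm:old}
Let $\T\ge0$ with $C_+(\T)\ne\{0\}$, and let $p>d$. Then $\T$ has exactly one $\ell^p$-eigenvector in $C_+(\T)$, and both algorithms converge to it for all $\sigma\ge0$ and $\x_0>0$.
\end{theorem}

We treat the two algorithms together by setting
\[
(a,b)=(1/p,\;p-1)\ \text{ for Algorithm 1},\qquad (a,b)=(1/q,\;1)\ \text{ for Algorithm 2}.
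\]
In both cases $0<a<1$ and $ab=1/q$. Our threshold for the shift is
\begin{equation}\label{eq:threshold}
\sigma_*=\frac4a\,(50\,p\,r)^{1/b}=
\begin{cases}4p\,(50\,p\,r)^{1/(p-1)}&\text{for Algorithm 1},\\ 200\,pq\,r&\text{for Algorithm 2}.\end{cases}
\end{equation}

In the rest of this section $\T\ge0$ is symmetric and nonzero. Then $T(\one)_i=0$ exactly when the index $i$ occurs in no nonzero entry of $\T$. For $k\ge1$ the vector $\x_k$ vanishes precisely at these indices, so $\x_k\in C_+(\T)$. After deleting these indices we may assume that $T(\x)>0$ whenever $\x>0$, and that for $k\ge1$ the iterates lie in
\[
\Sp=\{\x>0:\|\x\|_p=1\}.
\]

Let $\x\in\Sp$ and let $\x'$ be the next iterate. For $g\in\RR^n$ we write $\av g=\sum_i x_i^pg_i$, which is an average. Define
\[
\rho_i=\frac{T(\x)_i}{x_i^{p-1}},\qquad H_i=\Big(\frac{x_i'}{x_i}\Big)^p,\qquad
D(\x)=\av{(\sqrt H-1)^2}=\|(\x')^{p/2}-\x^{p/2}\|_2^2 .
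\]
Then $\av H=1$, $\av\rho=f(\x)$ and $\av{\rho^q}=\|T(\x)\|_q^q$. In both algorithms $(\x')^{ap}$ is a multiple of $T(\x)^{1/b}+\sigma\x^{ap}$. Hence one step reads
\begin{equation}\label{eq:step}
H_i^a=\frac{\rho_i^{1/b}+\sigma}{\mu^{1/b}+\sigma},
\end{equation}
where $\mu=\mu(\x)>0$ is defined by $\mu^{1/b}+\sigma=\av{(\rho^{1/b}+\sigma)^{1/a}}^a$. We have
\begin{equation}\label{eq:mu}
\mu\le er,\qquad (\mu^{1/b}+\sigma)^{1/a}\ge\sigma^{1/a}+f(\x)^q .
\end{equation}
Indeed, Minkowski's inequality gives $\mu\le\av{\rho^q}^{1/q}$, which is at most $er$ by Lemma \ref{lem:basic}. The second bound follows from the superadditivity of $t\mapsto t^{1/a}$ and from $\av{\rho^q}\ge\av\rho^q$. Thus, for fixed $\sigma$, the number $\mu$ stays in a compact subset of $(0,\infty)$ as long as $f(\x)$ is bounded away from zero.

\subsection{Ascent estimates}
We first show that one step increases $f$ by a definite multiple of $D(\x)$. The ratios $H_i$ are unbounded on $\Sp$ in general, and \eqref{eq:mult} loses too much where they are large. We therefore treat the large ratios with \eqref{eq:add}. The interaction between the two groups of coordinates is controlled by applying \eqref{eq:norm} to a vector obtained by running the moderate part of the step backwards. This is what makes the threshold independent of $d$.

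\begin{proposition}\label{prop:ascent}
Let $\T\ge0$ be symmetric and nonzero, and let $\sigma\ge\sigma_*$. For both algorithms and all $\x\in\Sp$,
\begin{equation}\label{eq:ascent}
f(\x')-f(\x)\ge\frac{d\,\mu}{2p}\,D(\x).
\end{equation}
For Algorithm 2 we also have $f(\x')-f(\x)\ge d\,\sigma D(\x)/(64pq)$.
\end{proposition}
\begin{proof}
Put $s=(a\sigma/4)^b$. Then $s\ge50pr$, and so $\mu\le s/18$ by \eqref{eq:mu}. Let $\xi=\log H$ and $I=\{i:H_i\le2\}$, write $1_I$ for the indicator vector of $I$, and set
\[
V=\av{\xi^21_I},\qquad W=\av{H1_{I^c}},\qquad J=\av{(\rho-\mu)\,\xi\,1_I}.
\]
We have $(\sqrt H-1)^2\le\xi^2$ on $I$ and $(\sqrt H-1)^2\le H$ on $I^c$. Hence $D(\x)\le2\max\{V,W\}$.

\smallskip
\emph{Step 1: scalar estimates.}
Since $\mu^{1/b}\le a\sigma/4$, equation \eqref{eq:step} gives $e^{a\xi_i}\ge(1+a/4)^{-1}$, so $\xi_i\ge-1/4$ for all $i$. It also gives $\rho_i=\mu e^{L(\xi_i)}$, where
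\[
L(t)=b\log\frac{(\mu^{1/b}+\sigma)e^{at}-\sigma}{\mu^{1/b}} .
\]
The function $L$ is concave on its domain, $L(0)=0$, and
\[
L'(0)\ge ab\,\sigma\mu^{-1/b}=4b\,(s/\mu)^{1/b}\ge4\log(s/\mu)>8 .
\]
Recall that $1-2^{-\alpha}\ge\alpha/2$ for $0\le\alpha\le1$. For $t\ge\log2$ it follows that
\begin{equation}\label{eq:heavy}
\mu e^{L(t)}\ge\big(\sigma e^{at}(1-2^{-a})\big)^b\ge s\,e^{t/q}.
\end{equation}
In particular $L(\log2)\ge\log18>3\log 2$. By concavity, $e^{L(t)}-1\ge L(t)\ge3t$ for $0\le t\le\log2$. For $-1/4\le t\le0$ in the domain of $L$, concavity gives $1-e^{L(t)}\ge1-e^{-8|t|}\ge4(1-e^{-2})|t|\ge3|t|$. Therefore
\begin{equation}\label{eq:J}
J\ge3\mu V.
\end{equation}
Next, $e^t-1-t\le\frac23t^2$ for $t\le\log2$. Together with $\av{H-1}=0$, this gives
\begin{equation}\label{eq:mean}
-\av{\xi1_I}=\av{(H-1-\xi)1_I}+\av{(H-1)1_{I^c}}\le\tfrac23V+W .
\end{equation}

\smallskip
\emph{Step 2: splitting the step.}
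For $i\in I$ let $z_i=\xi_i/p$ and $v_i=0$. For $i\notin I$ let $z_i=0$ and $v_i=x_i'-x_i$. Then $\vv\ge0$ and $\x'=\x\circ e^{\z}+\vv$. Define
\[
\psi(t)=\vv^TT(\x\circ e^{t\z}),\qquad t\in\RR .
\]
By \eqref{eq:add} and \eqref{eq:mult}, $f(\x')\ge f(\x)+\frac dp\av{\rho\,\xi1_I}+d\,\psi(1)$. With \eqref{eq:mean} we obtain
\begin{equation}\label{eq:gain}
\Delta:=\frac pd\big(f(\x')-f(\x)\big)\ge J-\mu\big(\tfrac23V+W\big)+p\,\psi(1).
\end{equation}
For $i\notin I$ we have $v_i\ge x_iH_i^{1/p}/(2p)$ and, by \eqref{eq:heavy}, $\rho_i\ge sH_i^{1/q}$. Hence
\begin{equation}\label{eq:psi0}
\psi(0)\ge\frac{sW}{2p}\ge25\,rW .
\end{equation}

\smallskip
\emph{Step 3: if $V<W$, then $\psi(1)\ge\psi(0)/e$.}
Let $\delta=dW>0$. We first show that $\delta<1$. Otherwise $\uu=\x+\vv/\delta$ is a convex combination of $\x$ and $\x+\vv$. Since $\|\x+\vv\|_p^p\le1+W$, we get $\|\uu\|_p^p\le1+1/d$. Then \eqref{eq:psi0}, \eqref{eq:add} and \eqref{eq:norm} give $25r\le d\psi(0)/\delta\le f(\uu)\le er$, which is false.

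So we may set $\beta=\delta^{-1/p}>1$, $\tau=1+\log(1/\delta)>1$ and
\[
\uu=\x\circ e^{-\tau\z}+\beta\vv .
\]
For $i\notin I$ we have $u_i\le\beta x_i'$, so these coordinates contribute at most $\beta^pW=1/d$ to $\|\uu\|_p^p$. For $i\in I$, the bound $\xi_i\ge-1/4$ gives $e^{-\tau\xi_i}\le1-\tau\xi_i+\frac12\tau^2e^{\tau/4}\xi_i^2$. Using \eqref{eq:mean} and $V<W=e^{1-\tau}/d$, we see that the coordinates in $I$ contribute
\[
\av{e^{-\tau\xi}1_I}\le1+\frac1d\Big(\frac53\,\tau e^{1-\tau}+\frac12\,\tau^2e^{1-3\tau/4}\Big)\le1+\frac3d .
\]
Here the two terms in parentheses have maxima $5/3$ and $32/(9e)<4/3$. Thus $\|\uu\|_p^p\le1+4/d$, and \eqref{eq:add} and \eqref{eq:norm} yield
\[
d\,\psi(-\tau)\le d\beta\,\psi(-\tau)\le f(\uu)\le e^4r .
\]
On the other hand, $d\,\psi(0)\ge25\,r\,e^{1-\tau}$ by \eqref{eq:psi0}. As $25e>e^4$, we find $\psi(0)/\psi(-\tau)\ge e^{-\tau}$. The function $\psi$ is a nonnegative combination of exponentials, so $\log\psi$ is convex. Consequently
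\[
\log\psi(1)-\log\psi(0)\ge\frac{\log\psi(0)-\log\psi(-\tau)}{\tau}\ge-1 .
\]

\smallskip
\emph{Step 4: conclusion.}
If $V<W$, then \eqref{eq:J}, \eqref{eq:gain}, \eqref{eq:psi0} and Step 3 give
\[
\Delta\ge\Big(\frac{s}{2e}-\mu\Big)W\ge\frac{sW}8\ge\frac{s\,D(\x)}{16}\ge\mu D(\x).
\]
If $V\ge W$, then \eqref{eq:J}, \eqref{eq:gain} and $\psi(1)\ge0$ give
\[
\Delta\ge J-\tfrac53\mu V\ge\tfrac49J\ge\tfrac23\mu D(\x).
\]
This proves \eqref{eq:ascent}. For Algorithm 2 we have $\rho-\mu=(\mu+\sigma)(e^{\xi/q}-1)$ and $s=\sigma/(4q)$, so $J\ge e^{-1/4}\sigma V/q\ge3sV$. Hence $\Delta\ge sD(\x)/16$ in both cases, which is the last assertion.
\end{proof}

We have not optimized the constants. For $p=2$, where the two algorithms coincide, a Cauchy estimate gives a much smaller one.

\begin{proposition}\label{prop:two}
Let $\T\ge0$ be symmetric and nonzero, $p=2$ and $\sigma\ge2r$. For $\x\in\Sp$ put $\lambda=f(\x)$ and $R=\|T(\x)-\lambda\x\|_2$. Then
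\[
f(\x')-f(\x)\ge\frac{d\,\sigma}{12}\Big(\frac{R}{\lambda+\sigma}\Big)^2\ge\frac{d\,\sigma}{12}\,D(\x).
\]
\end{proposition}
\begin{proof}
We may assume $R>0$ and write $T(\x)=\lambda\x+R\vv$, with $\vv$ a real unit vector orthogonal to $\x$. The angle between $\x$ and $\x'$ has tangent $R/(\lambda+\sigma)$, which proves the second inequality.

Let $\varphi(\zeta)=f(\x+\zeta\vv/\sqrt d)=\sum_j\varphi_j\zeta^j$, so that $\varphi_0=\lambda$ and $\varphi_1=\sqrt d\,R$. By \eqref{eq:norm},
\[
|\varphi(\zeta)|\le r(1+|\zeta|^2/d)^{d/2}\le r\,e^{|\zeta|^2/2}\qquad(\zeta\in\mathbb C).
\]
Cauchy's estimate on $|\zeta|=1$ gives $\varphi_1\le\sqrt e\,r$. Hence $t=\varphi_1/(\lambda+\sigma)$ satisfies $t^2\le e/4<0.68$. Parseval's identity on $|\zeta|=\sqrt2$ gives $\sum_j2^j\varphi_j^2\le e^2r^2$. By the Cauchy--Schwarz inequality,
\[
\Big|\sum_{j\ge2}\varphi_jt^j\Big|\le\frac{e\,r\,t^2}{2\sqrt{1-t^2/2}}\le1.7\,r\,t^2\le0.85\,\sigma t^2 .
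\]
Therefore $\varphi(t)\ge\lambda(1+t^2)+0.15\,\sigma t^2$. Finally, $f(\x')=\varphi(t)(1+t^2/d)^{-d/2}$ and $(1+t^2/d)^{d/2}\le e^{t^2/2}\le1+t^2\le1.68$. So $f(\x')\ge\lambda+\sigma t^2/12$, as claimed.
\end{proof}

\subsection{Convergence analysis}
It is standard to deduce convergence from an ascent estimate and a {\L}ojasiewicz inequality \cite{AMA}. For Bregman methods this has been done after a change of variables adapted to the boundary \cite{CFS}, and $\x\mapsto\x^{p/2}$ plays that role here. For $p>2$, however, the gradient in these variables is not controlled by the length of the step near the boundary of $\Sp$. We therefore prove an inequality for $D$ itself, arguing along definable curves in the spirit of \cite{Kur}.

We call a set or a function \emph{definable} if it is first-order definable, with parameters, in the real field expanded by all the powers $t\mapsto t^\alpha$ ($t>0$, $\alpha\in\RR$). This structure is o-minimal and polynomially bounded \cite{Mil}. We use two consequences \cite[Section 4]{vdDM}:
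\begin{itemize}
\item A definable family of nonempty sets $A_t$, $0<t<\eta$, has a definable selection $t\mapsto\x(t)\in A_t$.
\item A definable function $g:(0,\eta)\to\RR$ is $C^1$ for small $t$ and has a limit in $[-\infty,\infty]$ as $t\to0$. Either it vanishes for small $t$, or $g(t)\sim ct^\alpha$ for some $c\ne0$ and $\alpha\in\RR$.
\end{itemize}
Suppose that $g$ is also positive and bounded. Then either $g$ is constant for small $t$, or $g(t)-g(0^+)\sim ct^\alpha$ with $\alpha>0$. In the latter case $g'(t)/t^{\alpha-1}$ has a limit, which equals $c\alpha$ by l'H\^opital's rule. In either case, as $t\to0$,
\begin{equation}\label{eq:germ}
tg'(t)=O(t^\beta)\ \text{ for some }\beta>0,\qquad tg'(t)/g(t)=O(1).
\end{equation}

\begin{lemma}\label{lem:loj}
Let $\T\ge0$ be symmetric and nonzero, let $\sigma>0$, and let $0<\lambda'<\lambda$ satisfy $(\lambda',\lambda)\subset f(\Sp)$. There are $c,\eta>0$ and $\nu\in(1,2)$ such that
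\[
D(\x)\ge c\,(\lambda-f(\x))^\nu\qquad\text{for all }\x\in\Sp\text{ with }0<\lambda-f(\x)<\eta .
\]
\end{lemma}
\begin{proof}
Below, $C$ denotes constants independent of $\x$ and $t$. When $f(\x)\ge\lambda'$, the number $\mu$ lies in a fixed compact subset of $(0,\infty)$. By \eqref{eq:step}, $\rho_i=((\mu^{1/b}+\sigma)H_i^a-\sigma)^b$. This expression equals $\mu$ at $H_i=1$, is smooth in $(H_i,\mu)$ for $H_i$ near $1$, and is at most $CH_i^{1/q}$. Hence
\begin{equation}\label{eq:rho}
|\rho_i-\mu|\le C\big(|\sqrt{H_i}-1|+(\sqrt{H_i}-1)^2\big).
\end{equation}

The function $D$ is definable, and so is $\underline D(t)=\inf\{D(\x):\x\in\Sp,\ f(\x)=\lambda-t\}$ for $0<t<\lambda-\lambda'$. Choose a definable curve $\x(t)\in\Sp$ with
\[
f(\x(t))=\lambda-t,\qquad D(\x(t))\le\underline D(t)+t^2 .
\]
Put $g_i(t)=x_i(t)^{p/2}$ and $\ell_i=tg_i'(t)/g_i(t)$, and take all averages at $\x(t)$. By \eqref{eq:germ}, the $\ell_i$ are bounded and $\av{\ell^2}=\sum_i(tg_i')^2=O(t^{2\beta})$ for some $\beta\in(0,1/2)$. Differentiating $\|\x(t)\|_p^p=1$ and $f(\x(t))=\lambda-t$ gives $\av\ell=0$ and $-t=\frac{2d}p\av{\rho\,\ell}$. By \eqref{eq:rho} and the Cauchy--Schwarz inequality,
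\[
t=\frac{2d}p\,\big|\av{(\rho-\mu)\ell}\big|\le C\big(t^\beta D(\x(t))^{1/2}+D(\x(t))\big).
\]
So $D(\x(t))\ge2c\,t^\nu$ for small $t$, with $\nu=2-2\beta$ and some $c>0$. As $\nu<2$, it follows that $\underline D(t)\ge c\,t^\nu$ for small $t$.
\end{proof}

We can now prove our main result.

\begin{theorem}\label{thm:main}
Let $\T\ge0$ be a nonzero symmetric tensor and let $p>1$. Assume that $\sigma\ge\sigma_*$, with $\sigma_*$ as in \eqref{eq:threshold}, or that $p=2$ and $\sigma\ge2r_2(\T)$. For every $\x_0>0$, the sequences generated by Algorithm 1 or by Algorithm 2 have the following properties.
\begin{enumerate}
\item $\x_k\in C_+(\T)$ and $0<\lambda_k\le\lambda_{k+1}$ for all $k\ge1$.
\item $(\lambda_k,\x_k)$ converges to an $\ell^p$-eigenpair $(\lambda,\uu)$ of $\T$ with $\lambda>0$ and $\uu\ge0$.
\item There is $\gamma>0$, which may depend on all the data, such that $\|\x_k-\uu\|_p=O(k^{-\gamma})$ and $\lambda-\lambda_k=O(k^{-1-\gamma})$.
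\item For Algorithm 2 and every $K\ge1$,
\[
\min_{1\le k\le K}\|T(\x_k)-\lambda_k\Phi_p(\x_k)\|_q\le6\sigma\,(dK)^{-1/\max\{2,q\}} .
\]
\end{enumerate}
\end{theorem}
\begin{proof}
We have already seen that $\x_k\in C_+(\T)$ for $k\ge1$, so $\lambda_1>0$. Propositions \ref{prop:ascent} and \ref{prop:two} show that $(\lambda_k)$ is nondecreasing, which proves Point 1. Let $\lambda\le r$ be its limit, and set $\varepsilon_k=\lambda-\lambda_k$ and $D_k=D(\x_k)$. By \eqref{eq:mu}, the numbers $\mu_k=\mu(\x_k)$ lie in a compact subset of $(0,\infty)$. So the two propositions provide $c_1>0$ with
\begin{equation}\label{eq:suff}
\varepsilon_k-\varepsilon_{k+1}\ge c_1D_k\qquad(k\ge1).
\end{equation}
If some $\varepsilon_k$ is zero, then the sequence is constant from that index on. Otherwise $(\lambda_1,\lambda)\subset f(\Sp)$, because $\Sp$ is connected, and Lemma \ref{lem:loj} gives $D_k\ge c\,\varepsilon_k^\nu$ for large $k$. By \eqref{eq:suff} and the concavity of $t\mapsto t^{1-\nu/2}$,
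\[
\|\x_{k+1}^{p/2}-\x_k^{p/2}\|_2=\frac{D_k}{D_k^{1/2}}\le C\,\frac{\varepsilon_k-\varepsilon_{k+1}}{\varepsilon_k^{\nu/2}}\le C'\big(\varepsilon_k^{1-\nu/2}-\varepsilon_{k+1}^{1-\nu/2}\big).
\]
The right-hand side telescopes. Hence $\x_k$ converges to a unit vector $\uu\ge0$, and $\|\x_k^{p/2}-\uu^{p/2}\|_2\le C'\varepsilon_k^{1-\nu/2}$. Moreover, $\varepsilon_k-\varepsilon_{k+1}\ge cc_1\varepsilon_k^\nu$ implies $\varepsilon_{k+1}^{1-\nu}-\varepsilon_k^{1-\nu}\ge(\nu-1)cc_1$. So $\varepsilon_k=O(k^{-1/(\nu-1)})$, where $1/(\nu-1)>1$. Since $t\mapsto t^{2/p}$ is H\"older continuous on $[0,1]$, Point 3 follows.

By \eqref{eq:step}, $T(\x_k)^{1/b}+\sigma\x_k^{ap}=(\mu_k^{1/b}+\sigma)\,\x_{k+1}^{ap}$. Passing to the limit along a subsequence with $\mu_k\to\bar\mu$, we get $T(\uu)=\bar\mu\,\Phi_p(\uu)$. Then $\bar\mu=f(\uu)=\lambda$, and Point 2 is proved.

For Point 4, suppose first that $\sigma\ge\sigma_*$. For $\x\in\Sp$, the identity $f(\x)=\av\rho$ and \eqref{eq:step} give
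\[
\|T(\x)-f(\x)\Phi_p(\x)\|_q=\av{|\rho-\av\rho|^q}^{1/q}\le2\av{|\rho-\mu|^q}^{1/q}=2(\mu+\sigma)\av{|H^{1/q}-1|^q}^{1/q}.
\]
If $q\ge2$, then $|H^{1/q}-1|^q\le(\sqrt H-1)^2$. If $q<2$, then $|H^{1/q}-1|\le2|\sqrt H-1|\max\{H,1\}^{1/q-1/2}$, and H\"older's inequality with $\av{\max\{H,1\}}\le2$ gives $\av{|H^{1/q}-1|^q}^{1/q}\le2\sqrt2\,D(\x)^{1/2}$. As $\mu\le\sigma/72$, in both cases the residual is at most $6\sigma D(\x)^{1/\max\{2,q\}}$. Proposition \ref{prop:ascent} gives $\sum_{k\ge1}D_k\le64pq\,r/(d\sigma)\le1/d$, and the bound follows.

If instead $p=2$ and $\sigma\ge2r$, then $\lambda_k+\sigma\le3\sigma/2$. By Proposition \ref{prop:two}, the squares of the residuals sum to at most $27\sigma r/d\le36\sigma^2/d$, and the bound follows again.
\end{proof}

A symmetric tensor is \emph{weakly irreducible} if, for every nonempty proper subset $A$ of $\{1,\dots,n\}$, some nonzero entry has indices both in $A$ and outside $A$. For connected hypergraphs, Nikiforov \cite{Nik} showed that the nonnegative maximizers of $f$ on the unit sphere are positive when $p>d-1$. In the same range the limits of the iteration are positive, whether or not they are maximizers.

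\begin{corollary}
Under the assumptions of Theorem \ref{thm:main}, if $\T$ is weakly irreducible and $p>d-1$, then $\uu>0$.
\end{corollary}
\begin{proof}
Otherwise some nonzero entry of $\T$ has $j$ indices outside the support of $\uu$, counted with multiplicity, where $1\le j\le d-1$. Let $\Pi_k>0$ be the product of the corresponding $j$ coordinates of $\x_k$, so that $\Pi_k\to0$. For each of these indices $i$, equation \eqref{eq:step} and symmetry give
\[
(\x_{k+1})_i^{p-1}\ge c\,T(\x_k)_i\ge c'\,\Pi_k/(\x_k)_i,
\]
with $c,c'>0$ independent of $k\ge1$. Multiplying these inequalities gives $\Pi_{k+1}^{p-1}\ge(c')^j\,\Pi_k^{j-1}$. Since $j<p$, we get $\Pi_{k+1}>\Pi_k$ for all large $k$, a contradiction.
\end{proof}

For $p<d$, unlike in Theorem \ref{thm:old}, the limit may depend on $\x_0$ and need not be maximal. For example, if $f=\sum_ix_i^d$ and $n\ge2$, then the constant vector is a fixed point with eigenvalue $n^{1-d/p}<1=r$.

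\begin{remark}\label{rem:convex}
For $p>2$ the convexification used in \cite{KM} is not available. If $f=x_1^{d-1}x_2$, then the Hessian of $f+\sigma\|\x\|_p^d$ at $(1,0)$ has a zero diagonal entry and off-diagonal entries $d-1$. It is therefore indefinite for every $\sigma$.
\end{remark}

\begin{remark}
The value of $r$ need not be known. For $p\le d$, the arithmetic--geometric mean inequality gives $r\le\|T(\one)\|_\infty$. Alternatively, start from any $\sigma>0$ and, for $k\ge1$, double the shift and repeat the step whenever \eqref{eq:ascent} fails. By Proposition \ref{prop:ascent} this happens finitely often. Then \eqref{eq:suff} holds with an eventually constant shift, and Points 1--3 of Theorem \ref{thm:main} follow by the same proof.
\end{remark}

\section{Necessity of the symmetry and of the shift}\label{sec:sharp}
In this section $p<d$. All the tensors below satisfy $T(\x)>0$ for $\x>0$. Hence \eqref{eq:step} holds, and each algorithm iterates a real-analytic map $M:\Sp\to\Sp$. Null sets refer to surface measure on $\Sp$. The argument in the next lemma is familiar from the study of gradient descent \cite{LSJR}.

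\begin{lemma}\label{lem:null}
Let $\uu\in\Sp$ be a fixed point of $M$ at which the differential is invertible and has an eigenvalue of modulus larger than one. Then the points whose orbits converge to $\uu$ form a null set.
\end{lemma}
\begin{proof}
By the center-stable manifold theorem \cite[Theorem III.7]{Shub}, there are a neighborhood $U$ of $\uu$ and an embedded $C^1$ disc $E$ of positive codimension such that every point whose forward orbit stays in $U$ lies in $E$. So the set in question is contained in $\bigcup_kM^{-k}(E)$. The Jacobian determinant of $M$ is analytic and not identically zero. Hence $M$ is a local diffeomorphism outside a closed null set, and preimages of null sets are null.
\end{proof}

\begin{theorem}\label{thm:sharp}
For every $p>1$ there is $c_p>0$ such that the following holds for every integer $d>p$.
\begin{enumerate}
\item There is a nonsymmetric tensor $\T\ge0$ with $d$ modes such that, for both algorithms and every $\sigma\ge0$, the sequence $(\x_k)$ fails to converge for almost every $\x_0\in\Sp$.
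\item There is a nonzero symmetric tensor $\T\ge0$ with $d$ modes such that, for both algorithms and every $0\le\sigma\le(c_p\,r_p(\T))^{1/b}$, the sequence $(\x_k)$ fails to converge for all $\x_0$ in a subset of $\Sp$ of positive measure.
\end{enumerate}
\end{theorem}
\begin{proof}
In the first two examples the constant vector $\uu\in\Sp$ is an eigenvector, with eigenvalue $\lambda>0$. In the variables $\z=\log\x$, the tangent space of $\Sp$ at $\uu$ is $\one^\perp$. In both examples the differential $Q$ of $\z\mapsto\log\rho$ at $\uu$ preserves this space. By \eqref{eq:step}, the differential of $M$ at $\uu$ is then
\begin{equation}\label{eq:jac}
\mathrm{Id}+\frac{\kappa}{p-1}\,Q\quad\text{on }\one^\perp,\qquad\kappa=\frac{\lambda^{1/b}}{\lambda^{1/b}+\sigma}\in(0,1].
\end{equation}

\smallskip
\emph{Point 1.}
Let $\theta=(d-1)/(p-1)>1$, choose an odd $n\ge3$ with $\theta\cos(2\pi/n)>1$, and let $T(\x)_i=x_{i+1}^{d-1}$, with indices modulo $n$. As $T$ vanishes only at the origin, $M$ extends continuously to the closure of $\Sp$. The limit $\x$ of a convergent orbit is a fixed point of the extension, so $x_{i+1}^{d-1}=\alpha x_i^{p-1}$ for all $i$, with some $\alpha>0$. One zero coordinate would force $\x=0$, so $\x>0$. The differences $\log x_{i+1}-\log x_i$ are divided by $\theta$ at each step around the cycle, so they vanish and $\x=\uu$.

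Here $\log\rho_i=(d-1)z_{i+1}-(p-1)z_i$. The eigenvalues of \eqref{eq:jac} are $1-\kappa+\kappa\theta\omega$, where $\omega^n=1$ and $\omega\ne1$. They are not real, hence not zero, and for $\omega=e^{2\pi\mathrm i/n}$ the real part exceeds one. Lemma \ref{lem:null} applies.

\smallskip
\emph{Point 2 for $p<2$.}
Let $f=x_1\cdots x_d$, so that $\rho_i=f(\x)/(dx_i^p)$ and $\lambda=r$. If $x_i<x_j$, then $H_i>H_j$ and the ratio $x_i/x_j$ increases. Hence no orbit converges to the boundary of $\Sp$. The only fixed point in $\Sp$ is $\uu$. On $\one^\perp$ we have $Q=-p\,\mathrm{Id}$, so \eqref{eq:jac} equals $(1-\kappa q)\,\mathrm{Id}$. Lemma \ref{lem:null} applies when $\kappa q>2$, that is, when $\sigma<(q/2-1)\,r^{1/b}$. Since $q>2$, this gives a constant $c_p$ independent of $d$.

\smallskip
\emph{Point 2 for $p\ge2$ and a fixed number of modes.}
Let $m>p$ be an integer, so $m\ge3$. Choose $\zeta>1$ with $(m-2)\zeta+1>(p-1)\zeta^2$. Put $\beta_1=p\zeta^2$, choose $N\ge4$ with $\zeta^{N-1}>(p-1)\beta_1$, and put $\beta_l=\zeta^l$ for $2\le l\le N-1$. With $\beta_0=0$ and $\beta_{-1}=\beta_{N-1}$, we have
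\begin{equation}\label{eq:beta}
\min\{(m-1)\beta_l,\ (m-2)\beta_{l-1}+\beta_{l-2}\}>(p-1)\beta_l\qquad(1\le l\le N-1).
\end{equation}
With indices modulo $N$ and $0<\varepsilon<1$, define
\[
P(\x)=\sum_jx_j^{m-1}x_{j+1},\qquad
\Omega_j=\{\x\ge0:\ \|\x\|_p=1,\ x_{j-l}\le\varepsilon^{\beta_l}x_j\text{ for }1\le l\le N-1\}.
\]
The sets $\Omega_j$ are compact and pairwise disjoint, and each contains a nonempty open subset of $\Sp$. Take a vector of $\Omega_j$ and rescale it so that $x_j=1$. Since $\partial_iP=x_{i-1}^{m-1}+(m-1)x_i^{m-2}x_{i+1}$, we have $\partial_{j+1}P\ge1$ and
\[
\partial_{j+1-l}P\le\varepsilon^{(m-1)\beta_l}+(m-1)\,\varepsilon^{(m-2)\beta_{l-1}+\beta_{l-2}}<\varepsilon^{(p-1)\beta_l}\qquad(1\le l\le N-1),
\]
where the last inequality holds for small $\varepsilon$ by \eqref{eq:beta}. Fix such an $\varepsilon$. Then the normalized map $\Phi_q(\nabla P)/\|\Phi_q(\nabla P)\|_p$ sends $\Omega_j$ into the interior of $\Omega_{j+1}$, relative to the closure of $\Sp$. By compactness, so does every map into the closure of $\Sp$ that is uniformly close to it on $\bigcup_j\Omega_j$.

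For small $\sigma$ this applies to the continuous extensions of both iteration maps for $f=P$. An orbit that starts in $\Omega_j\cap\Sp$ then visits the $N$ sets cyclically and does not converge. Taking $m=d$ proves Point 2 with a constant that may depend on $d$.

\smallskip
\emph{Point 2 for $p\ge2$, uniformly in $d$.}
It suffices to find one constant for all large $d$. Fix $m=\lfloor p\rfloor+1$ and the objects above. Let $G(\y)=P(\y)+\eta(\sum_jy_j)^m$, with $\eta>0$ so small that the normalized map $\Phi_q(\nabla G)$ still sends each $\Omega_j$ into the interior of $\Omega_{j+1}$. For $B\ge1$ and $\y\ge0$, $\y\ne0$, put
\[
F(\y)=B^{-m}+G(\y),\qquad\Psi(\y)=\Phi_q\big(\nabla G(\y)/F(\y)\big).
\]
Both $G$ and $\|\nabla G\|_q$ are homogeneous and positive on the closure of $\Sp$. So there is $C\ge1$, independent of $B$, such that $\|\Psi(\y)\|_p^{p-1}$ is within a factor $C$ of $\min\{B^mA^{m-1},1/A\}$, where $A=\|\y\|_p$. This minimum never exceeds $B$. Fix $B$ so large that the minimum is at least $1/(2CB)$ for all $A$ in the interval
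\[
\Lambda=[\,1/(4C^2B),\ 2CB\,].
\]
For $A\in\Lambda$ we then have $1/(2C^2B)\le\|\Psi(\y)\|_p^{p-1}\le CB$. Since $p\ge2$, the same bounds hold for $\|\Psi(\y)\|_p$. Therefore $\Psi$ sends each of the disjoint compact sets $Y_j=\{A\x:A\in\Lambda,\ \x\in\Omega_j\}$ into the interior of $Y_{j+1}$, relative to the nonnegative orthant.

For $d>m$ consider the following form of degree $d$ in the $N+1$ variables $(w,\x)$:
\[
f(w,\x)=B^{-m}w^d+d^{m/p}w^{d-m}G(\x)=w^dF(\y),\qquad\y=d^{1/p}\x/w .
\]
On the positive part of the unit sphere, $w=(1+\|\y\|_p^p/d)^{-1/p}$. As $(1+t/d)^d$ increases with $d$ for $t\ge0$, the spectral radius of this form satisfies
\[
r\le\bar r:=\sup_{\y\ge0}F(\y)\,(1+\|\y\|_p^p/m)^{-m/p}<\infty .
\]
The components of $T=\nabla f/d$ are $w^{d-1}(F(\y)-mG(\y)/d)$ and $w^{d-1}d^{-1/q}\nabla G(\y)$. So in the variable $\y$ one step of the iteration is
\[
(\y')^{ap}=\frac{\nabla G(\y)^{1/b}+\tilde\sigma\,\y^{ap}}{(F(\y)-mG(\y)/d)^{1/b}+\tilde\sigma},\qquad
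\tilde\sigma=\sigma\,w^{(p-d)/b}\le\sigma\,e^{\|\y\|_p^p/(pb)} .
\]
As $d\to\infty$ and $\sigma\to0$, this map tends to $\Psi$ uniformly on $\bigcup_jY_j$. Hence there are $d_0$ and $\sigma_0>0$, depending only on $p$, such that for both algorithms it sends each $Y_j$ into $Y_{j+1}$ whenever $d\ge d_0$ and $\sigma\le\sigma_0$. Orbits that start from a positive vector with $\y\in Y_j$ do not converge. For $d\ge d_0$ it remains to take $c_p\le\sigma_0^b/\bar r$ for both values of $b$.
\end{proof}

\section{Conclusions}
For symmetric nonnegative tensors, the shift that guarantees convergence of the two methods is now determined up to a factor depending only on $p$, whenever $p\ne d$. For $p>d$ no shift is needed \cite{CRT}. For $1<p<d$, Theorems \ref{thm:main} and \ref{thm:sharp} show that a shift of order $r_p(\T)^{1/(p-1)}$ for Algorithm 1, and of order $r_p(\T)$ for Algorithm 2, is sufficient and in the worst case necessary, however large $d$ is. Without symmetry, no shift guarantees convergence for any $p<d$. The best constants remain to be found.

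\end{document}
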